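\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,booktabs,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\def\cS{\mathcal{S}}
\newcommand{\ES}{\mathbb{E}_{\mathcal{S}}}
\newcommand{\PS}{\mathbb{P}_{\mathcal{S}}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\indep}{\perp\!\!\!\perp}

\title{A Short Proof of the Bias-Variance Theorem for Treatment\\
Effect Estimation using External Controls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A small randomized controlled trial (RCT) can gain precision from external controls, at the price of a bias when the two sources of controls differ. Yang, Li and Wu (2025) describe this trade-off by a central limit theorem for a fused estimator that does not assume exchangeability. Their argument is a functional Taylor expansion in four nuisance parameters. In this paper, we replace it with one two-term identity, common to both treatment arms, and one second-moment bound. The proof uses no derivatives and no efficiency theory. It also shows that the published statement needs two repairs: one constant in the variance formula must be changed, and the regularity conditions left implicit in the original argument must be assumed. We prove the repaired theorem with the original estimator, causal assumption, product rates and bias formula. A synthetic example shows that neither repair can be avoided.
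\end{abstract}

\section{Introduction}

Randomized controlled trials (RCTs) identify treatment effects under weak assumptions, but their control arms are often small. Untreated individuals from registries or earlier studies, called external controls, can supply more data. If their outcomes differ from those of trial controls with the same covariates, however, pooling the two groups shifts the target of estimation. Deciding how much to borrow therefore requires both the bias and the variance of the pooled estimator.

Yang, Li and Wu~\cite{YLW} base their borrowing rule on such a result. Their Theorem~1 states that a doubly robust fused estimator is asymptotically normal around the trial effect plus an explicit bias, whenever certain products of nuisance errors are $o_{\P}(n^{-1/2})$.

\emph{Our aim is a short and complete proof of this theorem. There are two tasks: (a) replacing the fitted nuisance parameters by the true ones, and (b) finding the limit of the resulting average.}

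\emph{For task (a)}, we note that in each arm the propensity score and the sampling score enter only through a single weight. Given the covariates, this weight has the same mean as the trial indicator. This fact makes an expansion unnecessary. \emph{For task (b)}, the classical central limit theorem suffices. It confirms the published bias and corrects the published variance. The contributions are the following.

\begin{itemize}
\item We prove the bias-variance theorem from the Cauchy--Schwarz inequality, Markov's inequality and the classical limit theorems, without using any lemma of~\cite{YLW}.
\item We require only two moments of the outcome and no lower bound on the sampling score.
\item We show that the theorem is false as literally printed, and that none of the regularity conditions we state can simply be deleted.
\end{itemize}

\section{Related Work}

Combining trials with historical controls goes back to Pocock~\cite{Pocock}. The fused estimator is the doubly robust estimator of Li et al.~\cite{Li} with their variance ratio set to one, and its asymptotic bias without exchangeability appears in their discussion section. Valancius et al.~\cite{Val} prove asymptotic normality of the cross-fitted estimator under mean exchangeability. They allow a general variance ratio, and they control the fitted influence function in a separate lemma that assumes bounded residuals and a sampling score bounded away from zero. The theorem considered here is from~\cite{YLW}. The extended version~\cite{YLWY} states it with the same variance and refers to additional regularity conditions; our comparison with that version concerns its main text only.

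The ideas behind our proof are standard in doubly robust estimation~\cite{RRZ}, and we claim no new general technique. The product form of the bias is the mixed bias property~\cite{RSR}. Conditioning on the training data is the usual cross-fitting argument~\cite{DML,Kennedy}, and Wager~\cite{Wager} compares estimator and oracle one arm at a time. Treating the weight as a nuisance parameter in its own right is the Riesz representer viewpoint of~\cite{CNS}, and the balance identity~\eqref{balance} below also appears in~\cite{ZYW}. Among general theorems, \cite[Proposition~2]{Kennedy} takes as hypotheses the two error estimates that make up most of our proof, while~\cite{CNS} uses a bounded conditional variance, higher moments and the Berry--Esseen theorem to obtain finite-sample bounds. We invoke neither result. For the fused estimator, the whole argument can be written out in less than a page.

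\section{Preliminaries}

We follow the notation of~\cite{YLW}. An observation is $Z=(X,R,A,Y)$, with covariates $X$, treatment $A\in\{0,1\}$ and outcome $Y=Y(A)$, where $Y(0),Y(1)$ are the potential outcomes. Trial participants have $R=1$. Borrowed external controls have $R=0$ and $A=0$, so that $RA=A$. As in the original proof, the $n=N_{\mathcal E}+N_{\cS}$ observations are independent draws from a fixed combined population $\PS$, with $q=\PS(R=1)>0$. Here $N_{\mathcal E}=\sum_iR_i$ is the size of the trial. The target is $\tau=\ES[Y(1)-Y(0)\mid R=1]$, and Table~\ref{tab1} lists the nuisance parameters.

\begin{table}[ht]
\centering
\caption{Nuisance parameters. Where $\pi=0$, we fix arbitrary versions of $e_1$, $\mu_a$ and $m_1$.}
\label{tab1}
\smallskip
\begin{tabular}{ll}
\toprule
Parameter & Meaning\\
\midrule
$e_1(X)=\PS(A=1\mid X,R=1)$ & trial propensity score\\
$\pi(X)=\PS(R=1\mid X)$ & sampling score\\
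$e_{\cS}(X)=\PS(A=1\mid X)=e_1(X)\pi(X)$ & pooled propensity score\\
$\mu_a(X)=\ES[Y\mid X,A=a,R=1]$ & trial regression\\
$m_a(X)=\ES[Y\mid X,A=a]$ & pooled regression\\
\bottomrule
\end{tabular}
\end{table}

\begin{assumption}[Strong Ignorability in the Trial]\label{a1}
$A\indep\{Y(0),Y(1)\}\mid(X,R=1)$, and $0<e_1(x)<1$ for all $x$.
\end{assumption}

From now on we omit the argument $X$. Given fits $\hat e_1,\hat\pi,\hat m_0,\hat m_1$, put $\hat e_{\cS}=\hat e_1\hat\pi$. The fused estimator is
\begin{equation}\label{est}
\hat\tau_{\cS}=\frac1{nq}\sum_{i=1}^n\hat\psi(Z_i),\qquad
\hat\psi=\hat\pi\left\{\frac{RA(Y-\hat m_1)}{\hat e_{\cS}}-\frac{(1-A)(Y-\hat m_0)}{1-\hat e_{\cS}}\right\}+R(\hat m_1-\hat m_0),
\end{equation}
where $\hat\pi/\hat e_{\cS}$ means $1/\hat e_1$. In practice $q$ is computed as $\hat q=N_{\mathcal E}/n$, and we treat both versions.

Let $\psi$ be $\hat\psi$ with the true nuisance parameters, and define
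\[
b=\ES\Big[\frac Rq(\mu_0-m_0)\Big],\qquad \theta=\tau+b,\qquad \phi_t=\frac{\psi-tR}{q}\quad(t\in\mathbb R).
\]
In~\cite{YLW}, $b$ is called $\textup{bias}(\hat\tau_{\cS})$ and $\phi_\tau$ is called $\phi$. The operator $\ES$ and the $L^2(\PS)$ norm $\|\cdot\|_2$ integrate over a fresh observation with the fits held fixed. The symbols $\P$ and $\E$ refer to the sample and the fits together.

\section{Motivation}

Theorem~1 of~\cite{YLW} asserts that Assumption~\ref{a1} and the product rates
\begin{equation}\label{rate}
\big(\|\hat e_1-e_1\|_2+\|\hat\pi-\pi\|_2\big)\,\|\hat m_a-m_a\|_2=o_{\P}(n^{-1/2}),\qquad a=0,1,
\end{equation}
imply $\sqrt n(\hat\tau_{\cS}-\tau-b)\xrightarrow{d}\mathcal N(0,\Var(\phi_\tau))$. Three features of its proof motivate a new one.

\begin{itemize}
\item Size of the expansion: The mean of the estimation error is expanded into five first-order terms, twelve second-order terms and higher-order terms. The higher-order terms and the random fluctuation are declared negligible without a calculation.
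\item Centering: The summands of~\eqref{est} approximate $\phi_0$. This differs from $\phi_\tau$ by the random variable $\tau R/q$, so the two variances need not agree.
\item Implicit conditions: The proof holds the fits fixed when it takes means and variances, absorbs inverse probabilities into constants, lets the variance of the error tend to zero, and applies the central limit theorem.
\end{itemize}

The next assumption supplies, in the same order, a standard condition for each of the four steps in the last item.

\begin{assumption}[Regularity]\label{a2}
(a) The indices $1,\dots,n$ are divided in advance into a fixed number of folds, and the fits used on a fold are independent of the observations in that fold.
(b) The fits $\hat e_1,\hat\pi$ take values in $[0,1]$, and $e_1$, $\hat e_1$, $1-e_{\cS}$, $1-\hat e_{\cS}$ are all at least a constant $c\in(0,1)$.
(c) Each of the four fits has $L^2(\PS)$ error $o_{\P}(1)$.
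(d) $\ES[Y^2]<\infty$.
\end{assumption}

All conditions on the fits apply to every fold. Part~(a) covers cross-fitting, and also an independent training sample with a single fold. Appendix~\ref{appB} treats fitting without sample splitting. Nothing in Assumption~\ref{a2} requires the external outcomes to resemble the trial outcomes.

\section{Bias-Variance Analysis via Balancing Weights}

In Section~\ref{s51} we remove the fitted nuisance parameters, and in Section~\ref{s52} we obtain the limit distribution. The proofs are in Appendix~\ref{appA}.

\subsection{Fused Estimator in Weighted Form}\label{s51}

Define
\[
W_1=\frac{A}{e_1},\qquad W_0=\frac{(1-A)\pi}{1-e_{\cS}},\qquad \psi_a=Rm_a+W_a(Y-m_a),
\]
and let $\hat W_a,\hat\psi_a$ be the fitted versions. Then $\psi=\psi_1-\psi_0$ and $\hat\psi=\hat\psi_1-\hat\psi_0$. Since $\ES[A\mid X]=e_{\cS}=e_1\pi$, both weights satisfy the balance identity
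\begin{equation}\label{balance}
\ES[W_a\mid X]=\pi=\ES[R\mid X].
\end{equation}

\begin{lemma}\label{lem1}
Under Assumption~\ref{a2} and~\eqref{rate}, $\;n^{-1/2}\sum_{i=1}^n\{\hat\psi_a(Z_i)-\psi_a(Z_i)\}=o_{\P}(1)$ for $a=0,1$.
\end{lemma}

Lemma~\ref{lem1} involves no causal assumption. The function $m_a$ is the regression in the pooled population, so its residual is centered there whether or not the two sources are exchangeable.

\subsection{The Limit Distribution}\label{s52}

\begin{theorem}[Bias-Variance Analysis]\label{thm1}
Under Assumptions~\ref{a1} and~\ref{a2} and the product rates~\eqref{rate},
\[
\sqrt n\,(\hat\tau_{\cS}-\tau-b)\xrightarrow{d}\mathcal N\big(0,\Var(\phi_t)\big),
\]
where $t=0$ if the estimator uses $q$, and $t=\tau+b$ if it uses $\hat q$.
\end{theorem}

For the estimator that uses $\hat q$, this is the published conclusion with the constant $\tau$ inside $\phi$ replaced by the limit $\tau+b$ of the estimator. Under exchangeability, $b=0$, and we recover the normal limit in~\cite[Lemma~2]{YLW}. In general, $\phi_t=\phi_\tau+(\tau-t)R/q$ gives
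\[
\Var(\phi_t)-\Var(\phi_\tau)=\frac{\tau-t}{q}\big\{2\Cov(\phi_\tau,R)+(\tau-t)(1-q)\big\}.
\]
Under the hypotheses of Theorem~\ref{thm1}, the printed conclusion holds exactly when this quantity vanishes.

\section{A Synthetic Example}\label{s6}

One population accounts for all of our changes to the statement. It plays no role in the proof of Theorem~\ref{thm1}. Let $X\sim U(0,1)$ be independent of $(R,A)$, and let
\[
q=\pi=e_1=\tfrac12,\qquad Y(a)=9R+2a.
\]
Assumption~\ref{a1} holds. We have $m_1=11$, $\mu_0=9$ and $m_0=3$, so $\tau=2$, $b=6$ and $\theta=8$. The weights are $W_1=2A$ and $W_0=\frac23(1-A)$, which gives Table~\ref{tab2}.

\begin{table}[ht]
\centering
\caption{Values of $\phi_t$ in the synthetic example.}
\label{tab2}
\smallskip
\begin{tabular}{lcccc}
\toprule
 & Treated & Trial control & External control & Variance\\
Probability & $1/4$ & $1/4$ & $1/2$ & \\
\midrule
$\phi_\tau$ (as printed) & $12$ & $4$ & $4$ & $12$\\
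$\phi_0$ (using $q$) & $16$ & $8$ & $4$ & $24$\\
$\phi_\theta$ (using $\hat q$) & $0$ & $-8$ & $4$ & $24$\\
\bottomrule
\end{tabular}
\end{table}

\begin{proposition}\label{prop1}
In this population, for either version of the estimator:
(i) with the true nuisance parameters as fits, the limiting variance is $24$, whereas $\Var(\phi_\tau)=12$;
(ii) for each of parts (a), (b) and (c) of Assumption~\ref{a2}, there are fits that satisfy~\eqref{rate} and all the other parts, and for which $\sqrt n(\hat\tau_{\cS}-\tau-b)$ is not bounded in probability.
\end{proposition}

Part~(d) cannot be deleted either. Adding independent centered noise of infinite variance to $Y(1)$ makes every $\Var(\phi_t)$ infinite.

\section{Conclusion}

Writing each arm of the fused estimator in terms of a balancing weight reduces its bias-variance analysis to a two-term identity and a second-moment bound. The argument confirms the bias in~\cite{YLW} and gives the correct variance for both normalizations. Like the original theorem, it concerns a fixed borrowed population. It does not describe the estimator after the borrowed set has been selected from the same data.

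\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\section{Technical Proofs}\label{appA}

\noindent\textbf{Proof of Lemma~\ref{lem1}.}
Fix an arm $a$ and a fold $I$. Write $W=W_a$, $\hat W=\hat W_a$ and
\[
\delta=\hat m_a-m_a,\qquad \varepsilon=Y-\ES[Y\mid X,A],\qquad \rho=\|\hat e_1-e_1\|_2+\|\hat\pi-\pi\|_2 .
\]
Then $\|\varepsilon\|_2\le\|Y\|_2<\infty$. We may assume $\|\delta\|_2<\infty$, as this holds with probability tending to one.

\emph{First}, $R$, $W$ and $\hat W$ all lie in $[0,1/c]$, and $\|\hat W-W\|_2\le\rho/c^2$, because
\[
\frac1{\hat e_1}-\frac1{e_1}=\frac{e_1-\hat e_1}{e_1\hat e_1},\qquad
\frac{\hat\pi}{1-\hat e_{\cS}}-\frac{\pi}{1-e_{\cS}}
=\frac{\hat\pi-\pi+\pi\hat\pi(\hat e_1-e_1)}{(1-e_{\cS})(1-\hat e_{\cS})}.
\]

\emph{Second}, both weights vanish unless $A=a$, in which case $Y-m_a=\varepsilon$. Hence
\begin{equation}\label{key}
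D:=\hat\psi_a-\psi_a=(\hat W-W)\,\varepsilon+(R-\hat W)\,\delta .
\end{equation}
The first term has mean zero, since the weights are functions of $(X,A)$. In the mean of the second term, \eqref{balance} allows us to replace $R$ by $W$. By Cauchy--Schwarz and~\eqref{rate},
\begin{equation}\label{mean}
|\ES D|=\big|\ES[(W-\hat W)\delta]\big|\le\rho\,\|\delta\|_2/c^2=o_{\P}(n^{-1/2}).
\end{equation}
For every $M>0$, \eqref{key} also gives
\begin{equation}\label{norm}
\|D\|_2\le M\rho/c^2+\big\|\varepsilon\,\mathbf 1\{|\varepsilon|>M\}\big\|_2/c+\|\delta\|_2/c .
\end{equation}
Letting $n\to\infty$ and then $M\to\infty$ shows that $\|D\|_2=o_{\P}(1)$.

\emph{Finally}, let $T=n^{-1/2}\sum_{i\in I}D(Z_i)$. Given the fits used on $I$, the observations in $I$ are independent with law $\PS$. Since $|I|\le n$,
\begin{equation}\label{second}
\E[T^2\mid\text{fits used on }I]\le\|D\|_2^2+n(\ES D)^2=:B_n=o_{\P}(1).
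\end{equation}
By Markov's inequality, $\P(|T|>\eta)\le\E\min(1,B_n/\eta^2)\to0$ for every $\eta>0$. Summing over the folds proves the lemma. \hfill$\Box$

\bigskip
\noindent\textbf{Proof of Theorem~\ref{thm1}.}
With $\varepsilon$ as above, $\psi_a=Rm_a+W_a\varepsilon$. This is square integrable, because~\eqref{balance} and Jensen's inequality give $\ES[Rm_a^2]=\ES[W_am_a^2]\le\ES[Y^2]/c$.

Every treated individual is in the trial, so $Rm_1=R\mu_1$ almost surely. By Assumption~\ref{a1}, $\mu_a=\ES[Y(a)\mid X,R=1]$. Since $\ES[W_a\varepsilon]=0$,
\[
\ES\psi=\ES[R(\mu_1-\mu_0)]+\ES[R(\mu_0-m_0)]=q(\tau+b)=q\theta .
\]
Thus $\phi_0-\theta$ and $\phi_\theta$ have mean zero. By Lemma~\ref{lem1}, $\sqrt n(\hat\tau_{\cS}-\theta)$ equals
\[
\frac1{\sqrt n}\sum_{i=1}^n\{\phi_0(Z_i)-\theta\}+o_{\P}(1)
\qquad\text{or}\qquad
\frac q{\hat q}\Big\{\frac1{\sqrt n}\sum_{i=1}^n\phi_\theta(Z_i)+o_{\P}(1)\Big\},
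\]
according as the estimator uses $q$ or $\hat q=n^{-1}\sum_iR_i$. As $\hat q\to q>0$ in probability, the central limit theorem and Slutsky's lemma finish the proof. \hfill$\Box$

\bigskip
\noindent\textbf{Proof of Proposition~\ref{prop1}.}
Part~(i) follows from Theorem~\ref{thm1} and Table~\ref{tab2}. For part~(ii), let $n\ge2$ and let the fits equal the true functions except as stated.

\emph{Without (a).} Set $\hat m_1=m_1+1$ at the finitely many covariate values of the observed trial controls. All $L^2$ errors are zero. Almost surely, $\hat\psi-\psi$ equals $1$ at those observations and $0$ at the others. Hence $\hat\tau_{\cS}\to\theta+1/2$ in probability.

\emph{Without (b).} Set $\hat m_1=m_1-1/n$ everywhere, and $\hat e_1=n^{-3}$ on $[0,n^{-1/2}]$. The fits are consistent, and the products in~\eqref{rate} are at most $1/n$. Since $\hat W_0\le2/3$, every $\hat\psi(Z_i)$ is nonnegative. With probability tending to one, some treated individual has $X_i\le n^{-1/2}$. Then $\hat\psi(Z_i)\ge n^2$, and so $\hat\tau_{\cS}\ge n$.

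\emph{Without (c).} Set $\hat m_1=m_1+n$. The products in~\eqref{rate} vanish, and $\hat\psi-\psi=n(R-2A)$, where $R-2A$ has mean $0$ and variance $1/2$. Hence $n^{-1/2}(\hat\tau_{\cS}-\theta)\xrightarrow{d}\mathcal N(0,2)$. \hfill$\Box$

\section{Additional Results}\label{appB}

The same argument covers two other readings of the setting in~\cite{YLW}.

\subsection{Fitting without Sample Splitting}

Suppose one set of fits is computed from, and used on, the whole sample. Theorem~\ref{thm1} remains true if Assumption~\ref{a2}(a) is replaced by the condition that $\hat\psi_0$ and $\hat\psi_1$ lie in a fixed $\PS$-Donsker class.

To see this, write $\mathbb G_nf=n^{-1/2}\sum_i\{f(Z_i)-\ES f\}$. Lemma~19.24 of~\cite{vdV} states that if random functions $\hat f_n$ lie in a $\PS$-Donsker class and $\|\hat f_n-f\|_2=o_{\P}(1)$ for some $f\in L^2(\PS)$, then $\mathbb G_n(\hat f_n-f)=o_{\P}(1)$. The bounds~\eqref{mean} and~\eqref{norm} do not use Assumption~\ref{a2}(a). Therefore $T=\mathbb G_nD+\sqrt n\,\ES D=o_{\P}(1)$, and the rest of the proof is unchanged.

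\subsection{Fixed Sample Sizes}

Suppose instead that the two sources are independent i.i.d.\ samples of fixed sizes, and that each fold contains a proportion $q$ of trial participants, so that $\hat q=q$. Given the fits used on $I$, the terms $D(Z_i)$, $i\in I$, are independent. Their means sum to $|I|\,\ES D$ and their second moments sum to $|I|\,\|D\|_2^2$. Thus~\eqref{second} and Lemma~\ref{lem1} still hold. The central limit theorem within each source then gives
\[
\sqrt n(\hat\tau_{\cS}-\tau-b)\xrightarrow{d}\mathcal N\big(0,\ES[\Var(\phi_0\mid R)]\big).
\]
In the example of Section~\ref{s6} this variance is $8$, so the printed value $12$ is incorrect under this reading as well.

\end{document}
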